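\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pen}{pen}
\DeclareMathOperator{\Var}{Var}
\newcommand{\W}{\mathcal W}
\newcommand{\Pt}{\widetilde\Pi}

\begin{document}

\title{\bf Polynomial-time Bayesian selection of colored graphical Gaussian models at the optimal sample size}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Bayesian selection of a colored graphical Gaussian model relies on local moves in a space of super-exponential size, and it has not been known whether such moves can be made to find the true graph. We prove that they can. Suppose that the precision matrix has bounded spectrum and that its colors are separated by $\kappa$. Under a suitable prior, once the sample size is of order $\kappa^{-2}\log p$, hill climbing reaches the true colored graph from every starting graph and a reversible jump sampler mixes in polynomial time. This sample size is optimal, and no sparsity is assumed. Both facts follow from a certificate, checkable on the data, which proves that the selected graph carries almost all the posterior mass. The search runs on an extension of the likelihood beyond the well-conditioned matrices. For the unmodified colored $G$-Wishart posterior, we show that false modes can persist up to $n=p^2$, and that this is sharp up to a logarithm.
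\end{abstract}

\noindent{\it Keywords:} Colored $G$-Wishart distribution; Hill climbing; Reversible jump; Spectral gap

\section{Introduction}

A graphical Gaussian model describes dependence through the zeros of the precision matrix $K$. The colored models of \citet{HL} also allow entries of $K$ to be equal, so that even a dense matrix may have only a few parameters. When the equalities are unknown they have to be learned, and the number of candidates is enormous: there are more than 35 million colored graphs on five vertices \citep{Geh}.

\citet{MLG} developed the conjugate prior for these models, the colored $G$-Wishart distribution. \citet{LGM} used it in a hill climbing procedure, in which neighboring graphs are compared by Bayes factors estimated with a double reversible jump algorithm. They proved that, for a fixed number $p$ of variables, the Bayes factor asymptotically prefers the true graph to any competitor. As they point out, this does not guarantee that the search arrives at the true graph, since most comparisons involve two wrong graphs. Later work has turned to penalized composite likelihood \citep{LSWG} or to subclasses with explicit normalizing constants \citep{GIKM,CGIK}. To our knowledge, no Bayesian search over all colored graphs has been shown to succeed in polynomial time.

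In this paper we settle the question for well-conditioned models with separated colors. The procedure of \citet{LGM} can fail already for $p=3$ (Proposition \ref{prop:three}). We therefore allow whole color classes to merge, use a prior that favors large classes, and continue the log-determinant quadratically outside a spectral window. We obtain three results.
\begin{enumerate}
\item Suppose that one colored graph passes a test on its fitted values and residuals. Then it carries almost all the posterior mass, it is the only local mode of the search, and a reversible jump sampler has an inverse polynomial spectral gap (Theorem \ref{thm:main}). This holds for any data set.
\item If the colors are separated by $\kappa$, the true graph passes the test once $n\gtrsim\kappa^{-2}\log(p/\kappa)$ (Theorem \ref{thm:stat}). Every method needs $n\gtrsim\kappa^{-2}\log p$. The graph may be complete, and for fixed $\kappa$ the dimension may be exponential in $n$.
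\item Without the window and the continuation, local search succeeds when $n\gtrsim(p^2+\kappa^{-2})\log(p/\kappa)$ (Theorem \ref{thm:plain}). It can be trapped for $n$ as large as $p^2$, in a model where our search needs only order $p\log p$ observations (Theorem \ref{thm:trap}).
\end{enumerate}

The closest earlier results are the mixing bounds of \citet{YWJ} for variable selection, of \citet{ZC} for directed acyclic graphs, and of \citet{ZG} for a tempered posterior on community labels. We take from them the strategy of deducing rapid mixing from the absence of false modes. Their chains are discrete, with explicit marginal likelihoods. For uncolored undirected graphs, \citet{SJR} give spectral gap bounds for row-wise updates. Our analysis of local modes extends the forward--backward argument of \citet{Zha} and \citet{JJR} from supports to partitions, using sorted residuals as in \citet{BLT}. Sampling through a log-concave surrogate is an idea of \citet{NW}, and the quadratic continuation of the logarithm appears in \citet{Owe}.

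Section 2 defines the prior and the posterior, and Section 3 gives the algorithms. Section 4 presents the certificate, Section 5 the consistency theorem and Section 6 the two counterexamples. Proofs are in the Appendix.

\section{Preliminaries and notation}

A symmetric $p\times p$ matrix, $p\ge2$, has $m=p(p+1)/2$ \emph{entries} $e=(i,j)$, $i\le j$, of two \emph{types}, diagonal and off-diagonal. We write $K\cdot H=\sum_eK_eH_e$ and $|K|^2=K\cdot K$, so that $|K|^2\le\|K\|_F^2\le2|K|^2$. Gradients refer to this inner product, and $\|K\|$ is the operator norm. For a set $u$ of entries, $|u|$ is its size and $T_u$ is its symmetric indicator matrix.

A colored graph $G$ partitions the diagonal entries into vertex classes and some of the off-diagonal entries into edge classes. These are its \emph{color classes}, and $k(G)$ is their number. The missing edges form the \emph{null class}, which may be empty and has value $0$. The word ``class'' alone includes the null class. Let $L_G$ be the space of matrices $K=\sum_u\theta_uT_u$, where $u$ runs over the color classes, with the measure $d\theta=\prod_ud\theta_u$.

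The data are $x^1,\dots,x^n\in\mathbb R^p$, modelled as a sample from $N_p(0,K^{-1})$, and $S=\sum_ix^i(x^i)^\top$. As in the experiments of \citet{LGM}, we use the colored $G$-Wishart prior with $\delta=3$. Its density on the positive definite part of $L_G$ is $I_G^{-1}(\det K)^{1/2}e^{-\tr(DK)/2}$, where $D$ is positive definite. Put
$$\nu=n+1,\qquad A=(S+D)/\nu,\qquad f_0(K)=\tfrac\nu2\{\log\det K-\tr(AK)\},$$
with $f_0=-\infty$ outside the positive definite cone.

The uniform prior on partitions is unsuitable when many items are clustered \citep{CMG}. With $N=np^3$, $\ell=\log N$ and a constant $\gamma$, we use instead the weights
$$w(G)=e^{-\gamma\pen(G)},\qquad\pen(G)=\sum_{\text{color classes }u}\Big\{\ell+|u|\log\frac N{|u|}\Big\}.$$
The graph priors $p(G)\propto w(G)I_G$ and $p(G)\propto w(G)$ give respectively the posteriors
$$\Pi_0(G,d\theta)\propto w(G)e^{f_0(K)}d\theta,\qquad\Pi_1(G,d\theta)\propto w(G)I_G^{-1}e^{f_0(K)}d\theta .$$
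The first choice, a device used by \citet{Wan}, removes the intractable constants $I_G$. Under the second, the posterior odds are the Bayes factors of \citet{LGM} multiplied by ratios of weights.

Fix $\tau\ge4$ and let $\W$ be the set of symmetric matrices with spectrum in $[1/\tau,\tau]$. Our main target is $\Pi=\Pi_0(\,\cdot\mid K\in\W)$, the posterior for the prior restricted to $\W$. Let $\varphi$ be the $C^2$ function on $\mathbb R$ that equals $\log$ on $[1/\tau,\tau]$ and is quadratic on each of the two remaining half-lines. For every symmetric $K$, define
$$f(K)=\tfrac\nu2\{\tr\varphi(K)-\tr(AK)\},\qquad\Pt(G,d\theta)\propto w(G)e^{f(K)}d\theta .$$
Then $\Pi=\Pt(\,\cdot\mid K\in\W)$, so a sampler for $\Pt$ becomes an exact sampler for $\Pi$ when the states outside $\W$ are discarded. Finally, put $a=\nu/(2\tau^2)$ and $b=\nu\tau^2$.

\section{Algorithm for model selection}

Let $u$ be a color class and $v$ another class of the same type, possibly null. The \emph{merge} $(u,v)$ moves all entries of $u$ into $v$ and gives them the value $\theta_v$. Its inverse is a \emph{split}: a nonempty subset of a class $v$, proper unless $v$ is null, becomes a new color class with value $\theta_v+t$. The \emph{neighbors} of $G$ are the graphs obtained by one merge or by splitting off a single entry. There are at most $2p^4$ of them.

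\subsection{Hill climbing}

Start from any colored graph, and move to a neighbor whose score is at least twice the current score for as long as there is one. The score may be the probability $\Pt(G)$ or the penalized maximum
$$\Psi(G)=w(G)\max_{K\in L_G}e^{f(K)}.$$
Computing $\Psi(G)$ requires only the maximization of a smooth, strongly concave function.

\subsection{Reversible jump MCMC}

The sampler follows the split--merge scheme of \citet{Gre}. Let $M=m+1$ and let $q$ be the standard Cauchy density. To \emph{pick a class} means to select each class with probability $1/M$ and none with the remaining probability. In each iteration the chain stays put with probability $1/2$, and performs each of the following steps with probability $1/4$.

\begin{itemize}
\item[{\bf Step 1}] Add independent $N(0,1/(2bk(G)|u|))$ variables to the values $\theta_u$, and accept the resulting $K'$ with probability $\min\{1,e^{f(K')-f(K)}\}$.
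\item[{\bf Step 2}] Attempt 2.a or 2.b with equal probabilities. If the choices do not define a merge or a split, stay put.
\begin{itemize}
\item[2.a] Pick classes $u$ and $v$ independently. Accept the result $(G',K')$ of the merge $(u,v)$ with probability $\min\{1,R\}$, where
\begin{equation}\label{eq:R}
R=\frac{w(G')e^{f(K')}}{w(G)e^{f(K)}}\;q(\theta_u-\theta_v)\binom{|u|+|v|}{|u|}^{-1}.
\end{equation}
\item[2.b] Pick a class $v$, a uniform size in $\{1,\dots,M\}$, a uniform subset of $v$ of that size, and $t\sim q$. Accept the split with probability $\min\{1,R\}$, where $R$ is the reciprocal of \eqref{eq:R} for the inverse merge.
\end{itemize}
\end{itemize}
The Jacobian of each jump is one, so both steps are reversible with respect to $\Pt$. An iteration costs one eigenvalue computation. It needs neither normalizing constants nor auxiliary draws from the prior.

\section{A certificate for the selected graph}

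Below, $C_0$ is a sufficiently large constant that depends only on $\tau$.

\begin{definition}
Let $K^*$ maximize $f$ over $L_{G^*}$, and let $g^*=\nabla f(K^*)$. Let $0<\eta\le1$ satisfy $n\eta^2\ge C_0\gamma\ell$. The graph $G^*$ is \emph{certified with margin $\eta$} if the following hold.
\begin{itemize}
\item[(C1)] The spectrum of $K^*$ lies in $[2/\tau,\tau/2]$.
\item[(C2)] The values of $K^*$ on distinct classes of the same type differ by at least $\eta$.
\item[(C3)] On the null class, $(g^*_e)^2\le\gamma n\ell/C_0$. For each color class $c$ and nonempty $U\subseteq c$,
$$\sum_{e\in U}(g^*_e)^2\le\frac{\gamma n}{C_0}\,h(|U|,|c|),\qquad h(j,J)=\ell+j\log\frac{3J}j .$$
\end{itemize}
\end{definition}

Under (C1), $g^*_e$ is the residual $((K^*)^{-1}-A)_e$ multiplied by $\nu$ or $\nu/2$. Condition (C3) is checked by sorting the squared residuals within each class. The certificate thus requires fitting only one model.

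\begin{theorem}\label{thm:main}
Let $\gamma\ge C_0$. For any data set for which a graph $G^*$ is certified, the following hold.
\begin{enumerate}
\item[(i)] $\Pi(G^*)\ge\Pt(G=G^*,K\in\W)\ge1-1/N$.
\item[(ii)] For either score, every colored graph $G\ne G^*$ has a neighbor whose score is at least $N$ times that of $G$. Hill climbing from any graph stops at $G^*$ after $O(np^2)$ moves.
\item[(iii)] The sampler has spectral gap at least $N^{-4}$. Started from any graph, with independent uniform values $\theta_u\in[0,1]$, it is within $\epsilon$ of $\Pt$ in total variation after $N^6+N^4\log(1/\epsilon)$ iterations.
\end{enumerate}
\end{theorem}

In particular, at most one graph is certified, and hill climbing finds it whenever it exists. With more data, the window and the continuation can be dropped.

\begin{theorem}\label{thm:plain}
Let $\gamma\ge C_0$ and $D=I$, and let $G^*$ be certified with margin $\eta\le1/(C_0p)$. Then $\Pi_0(G^*)\ge1-1/N$, and every $G\ne G^*$ has a neighbor $G'$ with $\Pi_0(G')\ge N\Pi_0(G)$. The sampler that uses the density of $\Pi_0$ in \eqref{eq:R}, and a draw from $\Pi_0(\,\cdot\mid G)$ as Step 1, has spectral gap at least $N^{-4}$. If also $n\eta^2\ge C_0p^2\ell$, the same statements hold for $\Pi_1$.
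\end{theorem}

\section{Model selection consistency}

We now assume that the data are a sample from $N_p(0,K_T^{-1})$. Let $G_T$ be the colored graph that records all the zeros and equalities of $K_T$.

\begin{theorem}\label{thm:stat}
There is a constant $C_1\ge C_0$, depending only on $\tau$, with the following property. Suppose that the spectrum of $K_T$ lies in $[4/\tau,\tau/4]$, that its values on distinct classes of the same type differ by at least $\kappa\in(0,1]$, and that $\|D\|_F^2\le n$. If
$$\gamma\ge C_1\qquad\text{and}\qquad n\ge C_1\gamma\kappa^{-2}\ell,$$
then with probability at least $1-1/N$ the graph $G_T$ is certified with margin $\kappa/2$. On this event all conclusions of Theorem \ref{thm:main} hold with $G^*=G_T$.
\end{theorem}

The choice $D=p^{-1/2}I$ is always allowed, and $D=I$ is allowed when $p\le n$. The algorithms need no knowledge of $\kappa$, of the degrees or of the number of colors.

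For fixed $\gamma$, a sample size of order $\kappa^{-2}\log(p/\kappa)$ suffices. This is optimal unless $\kappa$ is smaller than every power of $p$, by a standard argument \citep{WWR}. For $\tau\ge8$ and $\kappa\le1/2$, the $\binom p2$ matrices $I+\kappa T_e$, with $e$ off-diagonal, satisfy the assumptions. Each gives a law within Kullback--Leibler divergence $\kappa^2$ of $N_p(0,I)$. By Fano's inequality, every procedure fails on one of them with probability at least $1-(n\kappa^2+\log2)/\log\binom p2$.

Applying Theorem \ref{thm:stat} with $\min\{\kappa,1/(C_0p)\}$ in place of $\kappa$ verifies the hypotheses of Theorem \ref{thm:plain}. For fixed $\gamma$, this requires $n\gtrsim(p^2+\kappa^{-2})\ell$ for $\Pi_0$, and $n\gtrsim p^2(p^2+\kappa^{-2})\ell$ for $\Pi_1$.

\section{Two counterexamples}

\subsection{A graph with three vertices}

The procedure of \citet{LGM} fixes the color of an edge when that edge is inserted. At that moment the current model may still be wrong.

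\begin{proposition}\label{prop:three}
Let $K_T$ have diagonal $(1,2,3)$, entries $(1,2)$ and $(1,3)$ equal to $0.4$, and entry $(2,3)$ equal to $0.2$. The procedure in Section 3 of \citet{LGM}, run with exact Bayes factors, returns $G_T$ with probability tending to $0$ as $n\to\infty$.
\end{proposition}

\subsection{Paley graphs}

Let $p\equiv1\pmod4$ be prime, and let $Q_{ij}$ be the Legendre symbol of $i-j$ modulo $p$. Put $K_T=I+Q/(2\sqrt p)$. Its graph is complete, with one vertex color and two edge colors, and Theorem \ref{thm:stat} applies with $\tau=8$ and $\kappa=1/(2\sqrt p)$. Let $G^\circ$ be obtained from $G_T$ by deleting all edges with $Q_{ij}=-1$.

\begin{theorem}\label{thm:trap}
Let $\tau=8$ and $D=I$. There is an absolute constant $C_2$ such that, if $\gamma\ge C_2$ and $C_2\gamma p\ell\le n\le p^2$, the following holds with probability at least $1-2/N$. The graph $G_T$ is certified, but $G^\circ$ is strictly more probable than each of its neighbors under both $\Pi_0$ and $\Pi_1$.
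\end{theorem}

The graph $G^\circ$ lacks half of the true edges. The likelihood hides this error in a single large eigenvalue of $K$, which has little effect on any one residual. Replacing $f_0$ by $f$ removes the trap.

\section{Concluding remarks}

For well-conditioned models with separated colors, the size of the space of colored graphs is not a computational obstacle. Local moves succeed at the same order of sample size as an exhaustive search, and their output can be verified afterwards.

We have not optimized the constants or the powers of $N$, which are far from practical values. The sampler is valid for all data, but our mixing bounds concern data for which some graph is certified, and hence concentrated posteriors. We do not treat colors closer than $\sqrt{\log p/n}$, or exponents $\gamma$ near one.

\appendix
\section{Appendix}

Throughout, $C$ denotes a positive constant that depends only on $\tau$ and may change from line to line. It does not depend on $C_0$, $C_1$, $C_2$ or $\gamma$, which are chosen large afterwards. Note that $n\le b$, and that a certificate forces $n\ge C_0\gamma\ell$.

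\subsection{Preliminary bounds}

For all symmetric $K$ and $H$,
\begin{equation}\label{eq:smooth}
a|H|^2\le-H\cdot\nabla^2f(K)H\le b|H|^2,\qquad|\nabla f(K+H)-\nabla f(K)-\nabla^2f(K)H|\le Cn|H|^2 .
\end{equation}
Indeed, in an eigenbasis of $K$, the first two derivatives of $\varphi'(K)$ in the direction $H$ have entries $\varphi'[\lambda_i,\lambda_j]H_{ij}$ and $2\sum_l\varphi'[\lambda_i,\lambda_l,\lambda_j]H_{il}H_{lj}$, where brackets denote divided differences \citep[Chapter V]{Bha}. The first bound follows from $\tau^{-2}\le-\varphi''\le\tau^2$. The second derivative has Frobenius norm at most $\sup|\varphi'''|\,\|H\|_F^2$. Since $\varphi''$ is $2\tau^3$-Lipschitz, the second bound follows by smoothing $\varphi$.

A merge $(u,v)$ lowers $\pen$ by
$$s(u,v)=\begin{cases}\ell+|u|\log(1+|v|/|u|)+|v|\log(1+|u|/|v|)&\text{if $v$ is a color class,}\\ \ell+|u|\log(N/|u|)&\text{if $v$ is null.}\end{cases}$$
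In both cases
\begin{equation}\label{eq:s}
\ell\le s(u,v)\le2|u|\ell,\qquad\binom{|u|+|v|}{|u|}\le e^{s(u,v)} .
\end{equation}
If $v$ is null then $s(u,v)\ge|u|\ell/3$, because $m\le N^{2/3}$.

\subsection{Two lemmas}

Assume the hypotheses of Theorem \ref{thm:main} and put $r=k(G^*)$. By (C1) and (C2), $r\le4\tau/\eta\le\sqrt n/2$. Fix $G\ne G^*$, put $k=k(G)$, and let $P$ be the orthogonal projection onto $L_G$.

\begin{lemma}\label{lem:land}
Let $K\in L_G$ and $g=\nabla f(K)$ satisfy $|Pg|^2\le8b(k-r)_+$. Then at least one of the following holds.
\begin{itemize}
\item[(a)] Some entry $e$ that does not form a color class by itself has $|g_e|\ge a\eta/8$.
\item[(b)] Some merge $(u,v)$ has $b|u|(\theta_u-\theta_v)^2\le\gamma s(u,v)/16$.
\end{itemize}
\end{lemma}

\begin{proof}
Suppose that neither holds. Put $\Delta=K-K^*$ and $\sigma=\gamma/(16b)$, so that $\eta^2\ge16\sigma\ell$. Since (b) fails for both orders of each pair, distinct color classes of $G$ of the same type satisfy
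\begin{equation}\label{eq:sep}
|u|(\theta_u-\theta_v)^2\ge\sigma\big\{\ell+|u|\log\big(1+\max\{1,|v|/|u|\}\big)\big\}.
\end{equation}
Likewise, every edge class satisfies $\theta_u^2\ge\sigma\ell/3$. Call an entry \emph{far} if $|\Delta_e|\ge\eta/2$.

\emph{Size of $\Delta$ near a class of $G^*$.} Let $c$ be a color class of $G^*$ with value $\theta^*_c$. Let $v_c$ be a class of $G$ of the same type, possibly null, whose value is closest to $\theta_c^*$. Let $Z_c$ be the set of entries of that type with $|K_e-\theta^*_c|<\eta/2$. By (C2), the sets $Z_c$ are disjoint unions of color classes of $G$, and every entry of the symmetric difference $c\triangle Z_c$ is far. If $Z_c$ is nonempty, then $v_c$ is a color class contained in it. For any other class $u\subseteq Z_c$ and any $e\in u$,
\begin{equation}\label{eq:half}
|\Delta_e|\ge|\theta_u-\theta^*_c|\ge|\theta_u-\theta_{v_c}|/2 .
\end{equation}
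Put $\beta_c=\sum_{e\in c\cup Z_c}\Delta_e^2$, so that $\sum_c\beta_c\le2|\Delta|^2$, and put $j=|c\setminus v_c|$. We claim that
\begin{equation}\label{eq:beta}
\beta_c\ge\sigma h(j,|c|)/24\qquad\text{if }j\ge1 .
\end{equation}
If $|c\triangle Z_c|\ge j/2$, then $\beta_c\ge j\eta^2/8\ge2j\sigma\ell\ge\sigma h(j,|c|)$. Otherwise $Z_c$ is nonempty and $j/2<|Z_c\setminus v_c|<3j/2$, while $|v_c|\ge|c|-j$. With $y=|c|/j$, each class $u\subseteq Z_c\setminus v_c$ then has
$$1+\max\{1,|v_c|/|u|\}\ge\max\{2,(2y+1)/3\}\ge(3y)^{1/3}.$$
Summing \eqref{eq:sep} and \eqref{eq:half} over these classes gives $\beta_c\ge\frac\sigma4\{\ell+\frac j6\log(3y)\}$. This proves \eqref{eq:beta}.

\emph{The term $g^*\cdot\Delta$.} Since $K^*$ is optimal in $L_{G^*}$, the sum of $g^*$ over $c$ is zero. Also $|K_e-\theta_{v_c}|\le2|\Delta_e|$ for $e\in c$. By (C3), \eqref{eq:beta} and the Cauchy--Schwarz inequality,
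$$\sum_{e\in c}g^*_e\Delta_e=\sum_{e\in c\setminus v_c}g^*_e(K_e-\theta_{v_c})\le40\,bC_0^{-1/2}\beta_c .$$
On the null class of $G^*$, either $\Delta_e=0$ or $\Delta_e^2\ge\sigma\ell/3$, so (C3) gives $|g^*_e\Delta_e|\le7bC_0^{-1/2}\Delta_e^2$. Hence
\begin{equation}\label{eq:I}
g^*\cdot\Delta\le87\,bC_0^{-1/2}|\Delta|^2 .
\end{equation}

\emph{The term $g\cdot\Delta$.} Every color class $u$ of $G$ other than the $v_c$ has $\sum_{e\in u}\Delta_e^2\ge\sigma\ell/4$. This is clear if $u$ contains a far entry or an entry that is null in $G^*$. Otherwise $u$ lies in some $Z_c$, and \eqref{eq:sep} and \eqref{eq:half} apply. Thus $(k-r)_+\le4|\Delta|^2/(\sigma\ell)$, and the hypothesis gives $|Pg|\le23\,b\gamma^{-1/2}|\Delta|$.

In each color class $u$ of $G$ choose an entry $e(u)$ that minimizes $|\Delta_e|$. Let $K'\in L_G$ have the value $K^*_{e(u)}$ on $u$. Then $|K_e-K'_e|\le|\Delta_e|$ for all $e$. If $K'_e\ne K^*_e$, then $e$ is not a color class by itself, so $|g_e|<a\eta/8$. In that case also $\eta\le|K'_e-K^*_e|\le2|\Delta_e|$, so $|K'_e-K^*_e|\le4\Delta_e^2/\eta$. Therefore
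\begin{equation}\label{eq:II}
-g\cdot\Delta=-Pg\cdot(K-K')-g\cdot(K'-K^*)\le(23\,b\gamma^{-1/2}+a/2)|\Delta|^2 .
\end{equation}

By \eqref{eq:smooth}, \eqref{eq:I} and \eqref{eq:II},
$$a|\Delta|^2\le(g^*-g)\cdot\Delta\le(a/2+110\,bC_0^{-1/2})|\Delta|^2 .$$
For large $C_0$ this forces $K=K^*$. The matrix $K$ takes distinct values on distinct classes of the same type, both for $G$ and for $G^*$. Hence $G=G^*$, a contradiction.
\end{proof}

Let $\mu_G=\Pt(\,\cdot\mid G)$. Its log-density on $L_G$ is $a$-strongly concave. By the Bakry--\'Emery criterion \citep{BGL}, $\Var\psi\le a^{-1}E|\nabla\psi|^2$ under $\mu_G$, and a $1$-Lipschitz function deviates from its mean by more than $t$ with probability at most $2e^{-at^2/2}$.

\begin{lemma}\label{lem:jump}
With $\mu_G$-probability at least $1/2$, the state $(G,K)$ has the following property. With probability at least $N^{-2}$, Step 2 proposes a jump that changes no entry by more than $\eta$ and is either a merge with $\log R\ge\gamma\ell/2$ or a single-entry split with $\log R\ge n\eta^2/C$.
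\end{lemma}

\begin{proof}
Let $\hat K$ maximize $f$ on $L_G$, and write $g=\nabla f(K)$ and $g_u=\sum_{e\in u}g_e$. Integration by parts and strong concavity give
\begin{equation}\label{eq:mom}
E\,Pg=0,\qquad a^2E|K-\hat K|^2\le E|Pg|^2\le bk .
\end{equation}
The functions $g_e/b$, $g_u/(b|u|^{1/2})$ and $|u|^{1/2}\theta_u$ are $1$-Lipschitz, and there are at most $3m$ of them. With probability at least $1/2$, all of them lie within $(6\ell/a)^{1/2}$ of their means and $|Pg|^2\le4bk$. We work on this event, where in particular $g_u^2\le Cb|u|\ell$. We first show that one of the following holds.
\begin{itemize}
\item[(a$'$)] Some entry that can be split off has $|g_e|\ge a\eta/16$.
\item[(b$'$)] Some merge has $b|u|(\theta_u-\theta_v)^2\le\gamma s(u,v)/4$.
\end{itemize}

If $k\ge2r$, then $4bk\le8b(k-r)$, and Lemma \ref{lem:land} applies to $K$.

If $k<2r$, we apply Lemma \ref{lem:land} to $\hat K$ and transfer the conclusion to $K$. Write $g=\nabla f(\hat K)+\nabla^2f(\hat K)(K-\hat K)+\rho$. By \eqref{eq:smooth} and \eqref{eq:mom}, $E|\rho|\le Ck\le C\sqrt n$. Projecting and taking expectations gives $|EK-\hat K|\le C/\sqrt n$, and then $|Eg-\nabla f(\hat K)|\le C\sqrt n$. On our event, therefore,
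$$|g_e-\nabla f(\hat K)_e|\le C\sqrt{n\ell},\qquad b|u|(\theta_u-\hat\theta_u)^2\le C\ell$$
for all $e$ and $u$. So (a) at $\hat K$ implies (a$'$). In (b) we may assume that $v$ is null or $|u|\le|v|$, since $s$ is symmetric in two color classes. As $s\ge\ell$ and $\gamma\ge C_0$, (b) at $\hat K$ then implies (b$'$).

In case (a$'$), split off $e$ with a step $t$ of the sign of $g_e$, where $t_0\le|t|\le2t_0$ and $t_0=a\eta/(32b)\ge1/n$. By \eqref{eq:smooth}, $f$ increases by at least $t_0a\eta/32$, and $\pen$ increases by at most $2\ell$. Since $\gamma\ell\le n\eta^2/C_0$, this gives $\log R\ge n\eta^2/C$. Such a jump is proposed with probability at least $M^{-3}/(4\pi n)\ge N^{-2}$.

In case (b$'$), put $t=\theta_u-\theta_v$ and $s=s(u,v)$. By \eqref{eq:s}, $t^2\le\gamma\ell/(2b)\le\eta^2$. The merge lowers $f$ by at most
$$|g_ut|+\tfrac12b|u|t^2\le b|u|t^2+\frac{g_u^2}{2b|u|}\le\frac{\gamma s}4+C\ell .$$
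Hence $\log R\ge3\gamma s/4-s-C\ell\ge\gamma\ell/2$. The merge is proposed with probability $1/(2M^2)\ge N^{-2}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}

Put $\varepsilon=N^{-\gamma/3}$, and call a merge or single-entry split \emph{steep} if $R\ge1/\varepsilon$. Lemma \ref{lem:jump} gives the following.
\begin{itemize}
\item[($*$)] For every $G\ne G^*$, if $K$ has its conditional law given $G$, then Step 2 makes a steep jump with probability at least $N^{-3}$.
\end{itemize}
Let $F(dx,dy)$ be the stationary joint law of the states before and after Step 2, restricted to steep jumps. Its first marginal is at most $\Pt$. By ($*$), this marginal gives mass at least $N^{-3}\Pt(G)$ to each $G\ne G^*$. The inverse of a steep jump is accepted with probability at most $\varepsilon$. By detailed balance, the second marginal of $F$ is therefore at most $\varepsilon\Pt$.

Comparing total masses gives $\Pt(G\ne G^*)\le\varepsilon N^3\le N^{-2}$. A graph $G\ne G^*$ has at most $N^2$ neighbors, so one of them, $G'$, receives mass at least $N^{-5}\Pt(G)$ from $G$. Hence $\Pt(G')\ge\varepsilon^{-1}N^{-5}\Pt(G)\ge N\Pt(G)$.

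Next we bound the spectral gap. Let $\mathcal E_1$ and $\mathcal E_2$ be the Dirichlet forms of Steps 1 and 2, so that the chain has Dirichlet form $\mathcal E=(\mathcal E_1+\mathcal E_2)/4$. Take $\psi\in L^2(\Pt)$, with conditional means $\psi_G$, and subtract a constant so that $\psi_{G^*}=0$. Put
$$V=\sum_G\Pt(G)\Var_{\mu_G}\psi,\qquad Y=\sum_G\Pt(G)\psi_G^2 .$$
For a state $x$ with graph $G$, we have $\psi_G^2\le3\{(\psi_G-\psi(x))^2+(\psi(x)-\psi(y))^2+\psi(y)^2\}$. Integration against $F$ gives
$$N^{-3}Y\le3V+6\mathcal E_2(\psi)+3\varepsilon(V+Y).$$
Since $6\varepsilon\le N^{-3}$, it follows that $\Var\psi\le V+Y\le12N^3\{V+\mathcal E_2(\psi)\}$. If Step 1 has spectral gap at least $\lambda\in(0,1]$ on every graph, then $V\le\mathcal E_1(\psi)/\lambda$, and so
$$\Var\psi\le48N^3\lambda^{-1}\mathcal E(\psi).$$
For an $a$-strongly convex, $b$-smooth potential on $\mathbb R^k$, the random walk Metropolis algorithm with $N(0,(2bk)^{-1}I)$ increments has spectral gap at least an absolute constant times $a/(bk)$ \citep[Theorem 1]{ALPW}. Step 1 is this algorithm in the orthonormal coordinates $|u|^{1/2}\theta_u$. We may thus take $\lambda=1/(Cm)\ge48/N$, and the gap of the chain is at least $N^{-4}$.

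By \eqref{eq:mom}, which holds for $G^*$ as well, $E|K-K^*|\le C\sqrt{r/n}\le1/(4\tau)$ under $\mu_{G^*}$. By concentration, $|K-K^*|\le1/(2\tau)$ except with probability $2e^{-n/C}\le N^{-2}$. Such a $K$ lies in $\W$ by (C1). This proves (i).

For the score $\Psi$, apply Lemma \ref{lem:land} to the maximizer $\hat K$ in $L_G$. The last two paragraphs of the proof of Lemma \ref{lem:jump}, with $g_u=0$, give a jump to a neighbor that multiplies $w(G)e^{f(\hat K)}$ by at least $N$. So $G^*$ is the only local maximum of either score, and hence the global maximum.

It remains to bound the effect of the starting point. The normalizing constant of $\Pt$ is at most $2\int_{L_{G^*}}e^fd\theta\le2e^{f(K^*)}$. For every $G$ we have $w(G)\ge e^{-2\gamma m\ell}\ge e^{-nm}$. If all $\theta_u\in[0,1]$, then $f(K)\ge f(K^*)-Cnm$, by \eqref{eq:smooth} and $|g^*_e|\le n$. So $\Pt$ has density at least $e^{-Cnp^2}\ge e^{-N^2}$ on this cube. Both scores of $G$ are therefore at least $e^{-Cnp^2}$ times those of $G^*$, which completes (ii). The initial law in (iii) has density at most $e^{N^2}$ with respect to $\Pt$. The chain is lazy and reversible, so its total variation distance after $t$ iterations is at most $e^{N^2/2}(1-N^{-4})^t$. This completes (iii).\qed

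\subsection{Proof of Theorem \ref{thm:plain}}

The three assertions follow from ($*$) exactly as above, now with $\lambda=1$. We prove ($*$) for $\Pi_0$ first. Fix $G\ne G^*$, let $\mu^0=\Pi_0(\,\cdot\mid G)$, and put
$$\Omega=\{K\in L_G:\ K\succ0,\ |(K^{-1}-A)_e|\le\eta\text{ for all }e\}.$$
By (C3), all entries of $(K^*)^{-1}-A$ are at most $\eta$ in absolute value. Hence $A_{ii}\le\tau$, and $\|K^{-1}-(K^*)^{-1}\|\le2p\eta\le2/C_0$ on $\Omega$. Matrices in $\Omega$ thus have spectrum in $[3/(2\tau),2\tau/3]$. Their distance from the complement of $\W$ is at least $1/(4\tau)$, and they stay in $\W$ when each entry changes by at most $\eta$.

Let $K\in L_G\setminus\Omega$ be positive definite, and put $W=K^{-1}$. We claim that there are an entry $e$ and a subinterval of $[-1,1]$ of length at least $1/n$ on which
\begin{equation}\label{eq:gain}
f_0(K+tT_e)\ge f_0(K)+n\eta^2/C .
\end{equation}
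If some $W_{ii}\ge4\tau$, take $e=(i,i)$ and $t\in[1/(8\tau),1/(4\tau)]$. Then $\log(1+tW_{ii})-tA_{ii}\ge\log\frac32-\frac14>0$. Otherwise $\|W^{1/2}T_eW^{1/2}\|_F\le8\tau$ for all $e$. In that case, for $|t|\le1/(16\tau)$,
$$\log\det(K+tT_e)\ge\log\det K+t\tr(WT_e)-64\tau^2t^2 .$$
Take $e$ with $|(W-A)_e|>\eta$, and $t$ of the same sign with $\eta/(256\tau^2)\le|t|\le\eta/(128\tau^2)$. This proves \eqref{eq:gain}.

Suppose that $\mu^0(\Omega)\le0.98$. A log-concave density $\pi$ on $\mathbb R$ with mode $x_0$ satisfies $\{\pi(x)\pi(x_0)\}^{1/2}\le\pi((x+x_0)/2)$. It therefore gives mass at most $2e^{-z/2}$ to the set $\{\pi\le e^{-z}\pi(x_0)\}$. Apply this to the conditional law of each color class with one entry. The probability that \eqref{eq:gain} holds for such an entry is at most $2me^{-n\eta^2/C}\le0.01$. So with probability at least $0.01$, \eqref{eq:gain} holds for an entry that can be split off. These splits have $\log R\ge n\eta^2/C$ and are proposed with probability at least $N^{-2}$, which gives ($*$).

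Now suppose that $\mu^0(\Omega)>0.98$. The laws $\mu^0$ and $\mu_G$ are proportional on $\W$, so $\mu_G(\W\setminus\Omega)\le\mu_G(\Omega)$. The Poincar\'e inequality for $\psi=\min\{1,4\tau\operatorname{dist}(\cdot,\Omega)\}$ gives
$$\mu_G(\Omega)\mu_G(\W^c)\le\Var_{\mu_G}\psi\le16\tau^2a^{-1}\mu_G(\W\setminus\Omega).$$
Hence $\mu_G(\W^c)\le0.01$, and the two laws are within $0.03$ in total variation. With $\mu^0$-probability at least $0.45$, the matrix $K$ lies in $\Omega$ and has the property in Lemma \ref{lem:jump}. The jumps in that lemma then stay in $\W$, so their ratios $R$ are the same for $\Pi_0$ as for $\Pt$. This gives ($*$) again.

For $\Pi_1$, the ratio of a jump from $G$ to $G'$ is multiplied by $I_G/I_{G'}$. Let $G'$ result from the merge $(u,v)$. The map $(K,t)\mapsto K+I/p+tT_u$ from $L_{G'}\times[-p^{-2},p^{-2}]$ to $L_G$ is injective with Jacobian one. It adds to $K$ a positive semidefinite matrix of trace at most $2$. Hence $I_G/I_{G'}\ge2e^{-1}p^{-2}\ge1/N$, and the merges found above remain steep.

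For splits we use $N^{-m}\le I_G\le N^m$. The lower bound comes from the matrices whose values are within $1/(2p)$ of those of $I$. The upper bound follows from $(\det K)^{1/2}\le e^{\tr K/4}$ and $\tr K\ge m^{-1}\sum_u|\theta_u|$. A split thus loses at most $2m\ell$ from $\log R\ge n\eta^2/C$, and it remains steep when $n\eta^2\ge C_0p^2\ell$.\qed

\subsection{Proof of Theorem \ref{thm:stat}}

Let $G^*=G_T$, $r=k(G_T)$ and $\Sigma=K_T^{-1}$, and let $P$ project onto $L_{G_T}$. The rows of $K_T$ have Euclidean norm at most $\tau$. By separation, each row has at most $C\kappa^{-2}\le n$ nonzero entries, and $r\le C\kappa^{-1}\le\sqrt n$. Put $K_1=(\nu/n)K_T$ and $\xi=\nabla f(K_1)$, so that
$$\xi\cdot H=-\tfrac12\tr\{(S-n\Sigma+D)H\}.$$
Let $\mathcal A$ be the event that, for every vertex, the submatrix of $S$ indexed by that vertex and the vertices adjacent to it in $G_T$ has norm at most $9\tau n$. The usual bound on the norm of a Gaussian matrix gives $\Pr(\mathcal A^c)\le pe^{-n/2}\le N^{-3}$.

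Call $H$ \emph{admissible} if it is supported on the vertices and edges of $G_T$, or on a single entry. We claim that, for fixed admissible $H$ and $z\ge1$,
\begin{equation}\label{eq:tail}
\Pr\big(|\xi\cdot H|>C|H|\sqrt{nz},\ \mathcal A\big)\le2e^{-z}.
\end{equation}
For a standard normal $\zeta$ and all real $y$,
$$E\exp\{y(\zeta^2-1)-2y^2\zeta^2\}=e^{-y}(1-2y+4y^2)^{-1/2}\le e^{y^2}.$$
Diagonalizing $\Sigma^{1/2}H\Sigma^{1/2}$, we obtain for all real $t$
$$E\exp\big[t\tr\{(S-n\Sigma)H\}-2t^2\tr(H\Sigma HS)\big]\le e^{Cnt^2|H|^2}.$$
On $\mathcal A$, summing over the rows of $H$ gives $\tr(H\Sigma HS)\le\tau\tr(HSH)\le Cn|H|^2$. Chernoff's bound and $\|D\|_F\le\sqrt n$ now yield \eqref{eq:tail}.

The unit sphere of a $j$-dimensional space has a $1/2$-net with at most $5^j$ points. Applying \eqref{eq:tail} to such a net in $L_{G_T}$, we find an event $\mathcal A'\subseteq\mathcal A$, of probability at least $1-2N^{-3}$, on which $|P\xi|^2\le Cn(r+\ell)$. By strong concavity, on $\mathcal A'$,
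$$|K^*-K_1|^2\le C(r+\ell)/n .$$
This is small when $C_1$ is large, which proves (C1).

The operator $\Gamma=-\nabla^2f(K_1)$ does not depend on the data. Put $\Lambda=(P\Gamma P)^{-1}P$, with the inverse taken on $L_{G_T}$. Then $\Lambda$ is symmetric, has range $L_{G_T}$ and has norm at most $1/a$. By \eqref{eq:smooth}, on $\mathcal A'$,
$$g^*=\xi-\Gamma(K^*-K_1)+\rho,\qquad|\rho|\le C(r+\ell)\le C\sqrt{n\ell}.$$
Since $Pg^*=0$, we have $K^*-K_1=\Lambda(\xi+\rho)$. Consequently
$$(K^*-K_1)\cdot H=(\xi+\rho)\cdot\Lambda H,\qquad g^*\cdot H=(\xi+\rho)\cdot(H-\Lambda\Gamma H).$$
The matrices $\Lambda H$ and $\Lambda\Gamma H$ are nonrandom and admissible. For admissible $H$ with $|H|=1$ and $z\ge\ell$, \eqref{eq:tail} therefore gives
\begin{equation}\label{eq:tail2}
\Pr\big(|g^*\cdot H|+n|(K^*-K_1)\cdot H|>C\sqrt{nz},\ \mathcal A'\big)\le6e^{-z}.
\end{equation}

Apply \eqref{eq:tail2} with $z=5\ell$ to each $T_e$. This gives $|(K^*-K_1)_e|\le C\sqrt{\ell/n}\le\kappa/4$, which proves (C2) with $\eta=\kappa/2$. It also gives $(g^*_e)^2\le Cn\ell$.

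Next fix a color class $c$ and $1\le j\le|c|$. Apply \eqref{eq:tail2} with $z=5h(j,|c|)$ to $1/2$-nets of the unit spheres supported on the $j$-subsets of $c$. These nets have at most $5^j(3|c|/j)^j\le(3|c|/j)^{3j}$ points in all. Outside an event of probability $6N^{-5}$, we get $\sum_{e\in U}(g^*_e)^2\le Cnh(j,|c|)$ for every such subset $U$. There are at most $m$ pairs $(c,j)$. Thus (C3) holds when $C_1\ge CC_0$, and the total failure probability is at most $2N^{-3}+12mN^{-5}\le1/N$.\qed

\subsection{Proof of Proposition \ref{prop:three}}

By Laplace's method, $n^{-1}$ times a log Bayes factor converges to the difference between the maximal expected log-likelihoods of the two models. With probability tending to one, the first regression proposes the edges $(1,2)$ and $(1,3)$. In the uncolored model with these two edges, the unique maximizer of the expected log-likelihood has the off-diagonal entries of the two bivariate marginal precision matrices. These are
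$$0.4\,(1-0.2/3)\qquad\text{and}\qquad0.4\,(1-0.2/2).$$
They are nonzero and distinct. So, with probability tending to one, both edges are accepted and their merge is rejected. All later steps color only new edges or vertices. The two edges therefore never receive the same color.\qed

\subsection{Proof of Theorem \ref{thm:trap}}

The certificate comes from Theorem \ref{thm:stat}. The assumptions force $p$ to be large. By standard Wishart bounds, with probability at least $1-1/N$,
$$\|A-\Sigma\|\le0.1,\qquad\max_e|(A-\Sigma)_e|\le C\sqrt{\ell/n}.$$

The matrix $Q$ has eigenvalue $0$ on the constant vector, and eigenvalues $\pm\sqrt p$ with multiplicity $(p-1)/2$ each. We index these eigenspaces by $0,+,-$. On them $\Sigma$ has eigenvalues $1,2/3,2$. Let $B$ and $B'$ be the indicator matrices of $Q_{ij}=1$ and $Q_{ij}=-1$. Their eigenvalues are
$$\tfrac12(p-1,\ \sqrt p-1,\ -\sqrt p-1)\qquad\text{and}\qquad\tfrac12(p-1,\ -\sqrt p-1,\ \sqrt p-1).$$
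The span of $I,B,B'$ is the algebra spanned by the three eigenprojections, and it contains $\Sigma$. Let $\bar A$ be the projection of $A$ onto it, obtained by averaging over classes. Its eigenvalues $\alpha_0,\alpha_+,\alpha_-$ are within $0.1$ of $1,2/3,2$.

Let $\hat K=\theta_0I+\theta_1B$ maximize $f_0$ on $L_{G^\circ}$, and put $W=\hat K^{-1}$. The likelihood equations give $W=\bar A-yB'$ for some real $y$. If $y<0$, the eigenvalue of $W$ on the space $+$ would be strictly the smallest. This is impossible, because $\hat K$ is affine in $B$ and the eigenvalue of $B$ on that space is the middle one. Also $\alpha_0-y(p-1)/2>0$. Hence $0\le y\le C/p$. It follows that $\|W\|\le C$ and that $W$ has eigenvalues $\alpha_\pm+O(p^{-1/2})$ on the spaces $\pm$. The value $\theta_0$ lies between their reciprocals, so $\theta_0\le C$. Since $n\le p^2$, we also have $\max_e|(W-A)_e|\le C\sqrt{\ell/n}$.

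Let $G'$ be obtained by splitting off an entry $e$. Put $Z=(A-W)_e(T_e-T_{e'})$, where $e'$ is another entry of the same class and the term $T_{e'}$ is omitted if that class is null. Then $\tr(\hat KZ)=0$ and $\|\hat K^{1/2}Z\hat K^{1/2}\|_F^2\le C\ell/n$. Moreover $\tr\{(W+Z)K\}=\tr(AK)$ for all $K\in L_{G'}$. For such $K$,
$$f_0(K)\le-\tfrac\nu2\{\log\det(W+Z)+p\}\le f_0(\hat K)+C\ell,$$
while $\gamma\pen$ increases by at least $\gamma\ell$.

The only merge of $G^\circ$ deletes its edge class. It lowers the maximum of $f_0$ by
$$\tfrac\nu2\{p\log(\tr A/p)-\log\det W\}\ge\tfrac\nu2\Big\{p\log\frac{\alpha_++\alpha_-}{2\sqrt{\alpha_+\alpha_-}}-C\sqrt p\Big\}\ge\frac{np}C,$$
and it lowers $\gamma\pen$ by at most $2\gamma p^2\ell\le2np/C_2$.

It remains to pass from maxima to integrals. All these models have at most three parameters. With $x=\tr(AK)/p$, we have $f_0(K)=f_0(K/x)-\frac{\nu p}2(x-1-\log x)$ and $|\theta_u|\le Cpx$. Hence $\int e^{f_0}d\theta\le N^C\max e^{f_0}$ in each model. Integrating over a cube of side $1/N$ around $\hat K$ gives $\int_{L_{G^\circ}}e^{f_0}d\theta\ge N^{-C}e^{f_0(\hat K)}$. The same two arguments, with $\nu=1$ and $A=I$, show that each $I_G$ is within a factor $N^C$ of $e^{-p/2}$. Under either posterior, the log odds of a neighbor against $G^\circ$ are therefore at most $C\ell-\gamma\ell$ for a split, and at most $C\ell-np/C+2np/C_2$ for the merge. Both are negative when $C_2$ is large.\qed

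\end{document}
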